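# FIXED CONFIDENCE RANKING AND SELECTION WITH MANY SMOOTH INPUT SOURCES: A SQUARE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study fixed confidence Ranking and Selection when input data arrive sequentially and every replication is run under the current input estimate. Existing finite-sample procedures control input uncertainty through a Lipschitz constant, so their running time bounds are multiplied by the input dimension. We show that for smooth input densities the dimension need only enter additively. Consider $Q$ independent, uniformly smooth input sources of bounded dimension, sub-exponential data, and outputs with known fourth-moment bounds. Our procedure selects the best of $K$ designs with probability at least $1-\alpha$ after
$$O\Big(N+\sqrt{Q/\ln(e+Q/N^2)}\Big)$$
stages on average, where $N=\Delta^{-2}[\ln(K/\alpha)+\ln\ln(e/\Delta)]$ and $\Delta\le1$ is the standardized gap. The iterated logarithm disappears when $\Delta$ is given. For small $\Delta$ and $\alpha$, the resulting bound is minimax optimal up to constants whenever the sources are identical and their fitted density has a nonzero first-order bias.

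## 1 INTRODUCTION

A simulation model is driven by input distributions that have been fitted to data. Its outputs therefore carry two errors: input uncertainty (IU) from the fit, and stochastic uncertainty (SU) from running finitely many replications. A model of a large system may contain a great many fitted distributions, such as one for the demand of each product. It is natural to ask how the amount of data needed for a reliable decision grows with their number.

Fixed confidence Ranking and Selection (R&S) seeks the best of finitely many designs with a prescribed probability of correct selection (PCS). The classical procedures, such as those of Bechhofer (1954) and Kim and Nelson (2001), treat the input model as exact. Song et al. (2015) and Song and Nelson (2019) account for IU from a fixed dataset. Wang and Zhou (2022, 2025) allow the dataset to grow, under a fixed budget formulation.

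The work closest to ours is Wu and Zhou (2019), who formulate the fixed confidence problem with sequential data and propose the SE-IU procedure. They assume sub-Gaussian data and outputs, and known Lipschitz constants $\bar L_i$ for the mean performance as a function of the $d$-dimensional input parameter. Their Theorem 2 bounds the expected number of stages by a sum over the inferior designs. The term for a design with gap $\delta_{bi}$ is at least of order
$$d\,\bar v^2(\bar L_b+\bar L_i)^2\,\delta_{bi}^{-2}\ln(dK/\alpha),\tag{1}$$
where $\bar v$ is the sub-Gaussian parameter of the data. Wu et al. (2024) treat pairwise comparisons and several input sources. Their exact confidence bands also bound IU by a Lipschitz constant times the parameter error. That error is typically of order $\sqrt{d/n}$ after $n$ stages, so such bands need on the order of $d/\delta_{bi}^2$ stages.

We keep the sampling scheme of Wu and Zhou (2019), but use the smoothness of the input densities in place of the Lipschitz constants. For $Q$ independent smooth sources of bounded dimension, so that $d$ is of order $Q$, we obtain the following results.

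- *A faster procedure.* Theorem 2 replaces the product of $d$ and $N$ in (1) by the sum $N+\sqrt{Q/\ln(e+Q/N^2)}$. It needs only sub-exponential data and fourth-moment bounds on the outputs. It also gives an additive bound for a single source of large dimension.
- *A version using outputs only.* For sub-Gaussian outputs, Theorem 3 attains $N+\sqrt Q\ln^4(2/\Delta)$ using only the moving averages that SE-IU already computes.
- *A matching lower bound.* For identical sources with nonzero first-order bias, Theorem 4 determines the minimax expected number of stages up to constants, jointly in $Q$, $K$, $\alpha\le1/8$ and small $\Delta$.

The two sets of hypotheses are not nested. We ask less of the simulator and of the tails, and more of the input family. Section 4 shows that (1) cannot lose its factor $d$ without some condition on the family.

Several of our tools are borrowed. Morgan et al. (2019) approximate input bias by a second-order expansion, and likelihood ratio estimators of derivatives appear in Reiman and Weiss (1989). Jiao and Han (2020) and Koltchinskii and Li (2023) reduce bias by combining plug-in estimators of different sample sizes. The latter treat general smooth functionals, with error bounds that involve powers of $d/n$, whereas we allow $n\ll d$. A $\sqrt d$ threshold is known for the different problem of sample amplification (Axelrod et al. 2022), and the logarithm in our rate parallels the sample size threshold for importance sampling (Chatterjee and Diaconis 2018). We also use the tensorization argument for hypercontractivity (Bonami 1970; O'Donnell 2014), the median of means (see Lugosi and Mendelson 2019, and Dau 2022 for a self-normalized form), and elimination in geometric rounds (Even-Dar et al. 2006; Karnin et al. 2013).

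## 2 PROBLEM FORMULATION

### 2.1 Basic Notations

There are $K\ge2$ designs and $Q\ge1$ independent input sources. Source $q$ has a known family of distributions $\{P_{q,\theta_q}:\theta_q\in\Theta_q\subseteq\mathbb R^{d_q}\}$. Write $\theta=(\theta_1,\dots,\theta_Q)$, $P_\theta=\prod_qP_{q,\theta_q}$ and $d=\sum_qd_q$. The true parameter $\theta^c$ is unknown.

A replication of design $i$ under $\theta$ draws $\xi=(\xi(1),\dots,\xi(Q))\sim P_\theta$ and returns $h_i(\xi,\omega)$. Here $\omega$ is independent, unobserved noise whose law does not involve $\theta$, and $h_i$ is a black box. Let $H_i(\theta)$ be the mean output. The best design $b:=\arg\max_iH_i(\theta^c)$ is assumed unique, and $\delta_{bi}:=H_b(\theta^c)-H_i(\theta^c)$.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_*$ for the nuclear norm, and $\|Z\|_s:=(\mathbb E|Z|^s)^{1/s}$. The letter $C$ denotes absolute constants that may change between occurrences.

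### 2.2 Sequential Data and Assumptions

Stage $r$ consists of two steps.

(i) For each source, observe $D_{q,r}$ and compute $\hat\theta_{q,r}:=r^{-1}\sum_{j\le r}D_{q,j}$.

(ii) For each design, run one fresh replication under $\hat\theta_r$, with input $\xi_{ir}$ and output $X_{ir}$.

The $Q$ data streams are independent. Each is i.i.d. with mean $\theta_q^c$ and covariance $\Sigma_q(\theta^c_q)$, where $\Sigma_q(\cdot)$ is the known covariance function of the family. If $\hat\theta_{q,r}\notin\Theta_q$, source $q$ is simulated at a fixed point of $\Theta_q$. Given the $\sigma$-field $\mathcal D$ generated by all the data, the replications are independent. A procedure observes the data, inputs and outputs, stops at some stage $\tau^*$, and selects a design.

Let $U_q$ be the open unit ball around $\theta_q^c$, and let $U:=\prod_qU_q$.

**Assumption 1.** *There are known constants $\kappa\ge1$ and $\rho_q\ge1$ such that, for every $q$, we have $U_q\subseteq\Theta_q$ and the following hold.*

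(i) *For $u=\hat\theta_{q,r}-\theta^c_q$, all unit vectors $v$, and all $s\ge2$ with $\kappa(s+\rho_q)\le r$,*
$$\|v^\top u\|_s\le\sqrt{\kappa s/r},\qquad \big\||u|\big\|_s\le\sqrt{\kappa(s+\rho_q)/r}.$$

(ii) *For $\theta\in U_q$, $\operatorname{tr}\Sigma_q(\theta)\le\kappa\rho_q$ and $|\Sigma_q(\theta)-\Sigma_q(\theta_q^c)|_*\le\kappa\rho_q|\theta-\theta_q^c|$.*

(iii) *For $\theta\in U_q$, $P_{q,\theta}$ has a positive density $f_q(x;\theta)$ with respect to a common measure, three times continuously differentiable in $\theta$. For $j=1,2,3$, unit vectors $v_1,\dots,v_j$ and $\theta,\theta'\in U_q$,*
$$\left\|\frac{\partial_{v_1}\cdots\partial_{v_j}f_q(\cdot\,;\theta)}{f_q(\cdot\,;\theta')}\right\|_{L^4(P_{q,\theta'})}\le1 .$$

**Assumption 2.** *There are known $\sigma_i>0$ such that $\|h_i(\xi,\omega)-H_i(\theta)\|_4\le\sigma_i$ whenever $\xi\sim P_\theta$ and $\theta\in U$.*

The unit radius and the bound 1 in (iii) only fix the units of $\theta_q$. If the norms in (iii) are bounded near $\theta_q^c$, then (iii) holds after $\theta_q$ is replaced by $\theta_q/a$ for a small $a>0$. If, in addition, the data are sub-exponential and $\Sigma_q$ is locally Lipschitz, then Bernstein's inequality gives (i), and (ii) holds, with $\rho_q=1$ and a finite $\kappa$.

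In particular, Assumption 1 covers regular exponential families in their mean parametrization, with a fixed number of variates per replication. For these, each ratio in (iii) is a polynomial in the sufficient statistic times a small exponential tilt. Normal, Poisson and exponential inputs are examples. The constant $\kappa$ is a maximum over sources and does not accumulate with $Q$.

The size of the input model will enter through
$$M:=\sum_{q=1}^Q\rho_q^4 .$$
For sources of bounded dimension we take $\rho_q=1$, so that $M=Q$. For a large source one may take $\rho_q=d_q$. A standard net argument then gives (i) with a $\kappa$ that depends only on the sub-exponential norms of the variables $v^\top(D_{q,1}-\theta_q^c)$, $|v|=1$.

## 3 PROCEDURE DESIGN

### 3.1 A Debiased Moving Window Estimator

Averaged over the data, the fitted density of source $q$ at stage $r$ exceeds the true density by about $\operatorname{tr}(\Sigma_q\nabla^2f_q)/(2r)$. We remove this term from each source separately, by giving the output $X_{ir}$ the signed weight
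$$W_{ir}:=\prod_{q=1}^Q\left(1-\frac{\operatorname{tr}\big(\Sigma_q(\hat\theta_{q,r})\,\nabla_\theta^2f_q(\xi_{ir}(q);\hat\theta_{q,r})\big)}{2r\,f_q(\xi_{ir}(q);\hat\theta_{q,r})}\right).\tag{2}$$
An undefined factor is set to 1. For example, with $\mathcal N(\theta_q,1)$ inputs and one observation per stage, the $q$th factor is $1-[(\xi_{ir}(q)-\hat\theta_{q,r})^2-1]/(2r)$.

Let $p\ge4$ be even and let $n$ be a multiple of $4p$. Split the stages $n/2+1,\dots,n$ into $2p$ blocks $I_1,\dots,I_{2p}$ of equal length, and define
$$\hat H_i(n,p):=\operatorname*{median}_{1\le j\le2p}\ \frac{\sum_{r\in I_j}W_{ir}X_{ir}}{\sum_{r\in I_j}W_{ir}},\tag{3}$$
where a ratio with zero denominator is set to 0.

**Theorem 1** Let Assumptions 1 and 2 hold. For every design $i$ and every $x\in(0,1]$,
$$\mathbb P\big\{|\hat H_i(n,p)-H_i(\theta^c)|>\sigma_ix\big\}\le\left(\frac{e_n(p)}x\right)^p,\qquad e_n(p):=200\sqrt{\frac{\kappa p}n}\,\exp\left(\frac{24\kappa^2M}{n^2}\right).$$

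The proof is in Appendix B. Once $n\ge\kappa\sqrt M$, the error has the same order in $n$ and $p$ as it would without IU. This happens long before the input model has been learned. With $Q$ normal sources and $n$ of order $\sqrt Q$, the parameter error $|\hat\theta_n-\theta^c|$ is still of order $Q^{1/4}$.

### 3.2 The DSE-IU Procedure

We now use (3) in a debiased Sequential Elimination procedure. As in SE-IU, all designs are simulated at every stage.

**Procedure: DSE-IU**

- **Input.** $\alpha\in(0,1)$ and an initial accuracy $\varepsilon_0\in(0,1]$, by default 1. Set $\mathcal S\leftarrow\{1,\dots,K\}$ and $k\leftarrow1$.
- **Step 1.** Let $\varepsilon_k:=2^{-k}\varepsilon_0$. Let $p_k$ be the smallest even integer that is at least $\max\{4,\log_2(2Kk^2/\alpha)\}$. Let $n_k$ be the smallest positive multiple of $4p_k$ with $e_{n_k}(p_k)\le\varepsilon_k/2$.
- **Step 2.** Continue until at least $n_k$ stages have been run. Compute $\hat H_{i,k}:=\hat H_i(n_k,p_k)$ for all $i$.
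- **Step 3.** Remove from $\mathcal S$ each $i$ with
$$\hat H_{i,k}+\sigma_i\varepsilon_k<\max_{1\le j\le K}\big(\hat H_{j,k}-\sigma_j\varepsilon_k\big).$$
If $|\mathcal S|>1$, set $k\leftarrow k+1$ and return to Step 1.
- **Output.** Return the design left in $\mathcal S$, or an arbitrary design if none is left.

Define
$$\Psi_M(N):=N+\sqrt{\frac M{\ln(e+M/N^2)}},\qquad \Delta:=\min\Big\{\varepsilon_0,\ \min_{i\ne b}\frac{\delta_{bi}}{\sigma_b+\sigma_i}\Big\}.$$

**Theorem 2** Let Assumptions 1 and 2 hold. Then DSE-IU has PCS at least $1-\alpha$, and
$$\mathbb E[\tau^*]\le C\kappa\,\Psi_M(N),\qquad N:=\frac{\ln(K/\alpha)+\ln\ln(e\varepsilon_0/\Delta)}{\Delta^2}.$$

*Proof.* By Theorem 1,
$$\mathbb P\big\{|\hat H_{i,k}-H_i(\theta^c)|>\sigma_ix\big\}\le\big(\varepsilon_k/(2x)\big)^{p_k},\qquad x\in(0,1].\tag{4}$$
Take $x=\varepsilon_k$. The probability that some confidence bound ever fails is at most $\sum_kK2^{-p_k}\le\sum_k\alpha/(2k^2)<\alpha$. If none fails, then $b$ is never removed. It remains to bound $\mathbb E[\tau^*]$, which also shows that the procedure terminates.

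We first bound $n_k$. Put $N_k:=p_k/\varepsilon_k^2$, $y:=M/N_k^2$ and $m:=n/\kappa$. The condition $e_n(p_k)\le\varepsilon_k/2$ reads
$$m\ge1.6\cdot10^5\,N_k\exp(48M/m^2).$$
Suppose that $m\ge2.3\cdot10^5\,\Psi_M(N_k)$. Then the exponential is at most $(e+y)^{1/4}$. Since $\ln z\le2\sqrt z/e$,
$$\Big(\frac{\Psi_M(N_k)}{N_k}\Big)^2\ge\frac{1+y}{\ln(e+y)}\ge\frac{\sqrt{e+y}}2,$$
and so the condition holds. Rounding up to a multiple of $4p_k$ adds at most $4N_k$. Hence $n_k\le C\kappa\Psi_M(N_k)$.

Let $k^*$ be the first $k$ with $\varepsilon_k\le\Delta/4$, and consider round $k=k^*+j$ with $j\ge0$. If each estimate $\hat H_{i,k}$ is within $\sigma_i\Delta/2$ of its target, then all $i\ne b$ are removed. By (4), the procedure continues past this round with probability at most $K(\varepsilon_k/\Delta)^{p_k}\le16^{-j}$.

The function $\Psi_M$ is increasing. Also $\Psi_M(N)/N$ is decreasing, because $y/\ln(e+y)$ is increasing. Since $p_{k+1}\le p_k+2$, we get $\Psi_M(N_{k^*+j})\le4^j(1+j)\Psi_M(N_{k^*})$. Therefore
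$$\mathbb E[\tau^*]\le C\kappa\Psi_M(N_{k^*})\Big(1+\sum_{j\ge1}4^j(1+j)16^{-(j-1)}\Big).$$
The series converges. Finally, $\varepsilon_{k^*}>\Delta/8$ and $k^*\le3+\log_2(\varepsilon_0/\Delta)$, so $N_{k^*}\le CN$. ∎

We make three comments on this bound.

1. When $M=Q$ and $\kappa$ is bounded, the bound is $O(N)$ for all $Q\le N^2$. For a direct comparison, take $d$ normal sources with unit variance and linear performance functions with unit gradients. Then $\kappa$, $\sigma_i$ and $\bar L_i$ are absolute constants. The bound for SE-IU is at least of order $d\Delta^{-2}\ln(dK/\alpha)$, while ours is $O(N+\sqrt d)$.
2. Independence across coordinates is not needed to make the dimension additive. For one source with $\rho_1=d$, Theorem 2 gives $\mathbb E[\tau^*]\le C\kappa(N+d^2)$.
3. Our constants are large, and SE-IU can be faster when $d$ is small or the $\bar L_i$ are known to be small. If both sets of assumptions hold, one can run both procedures at level $\alpha/2$ on the same outputs and stop with the first to finish.

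### 3.3 Implementation with Outputs Only

The weights (2) require access to the input variates and their densities. If only the outputs are recorded, the bias can instead be removed by extrapolation over past stages. For even $m$, let $\bar X_{i,m}:=(2/m)\sum_{m/2<r\le m}X_{ir}$. This is the moving average of Wu and Zhou (2019) with $\eta=1/2$. For integers $n,J\ge1$, define
$$\tilde H_i(n,J):=\sum_{j=1}^Jc_j\bar X_{i,m_j},\qquad m_j:=2\Big\lceil\frac n{2j^4}\Big\rceil,\qquad c_j:=\prod_{\substack{1\le l\le J\\ l\ne j}}\frac{l^4}{l^4-j^4}.$$

**Assumption 3.** *There are known $\sigma_i>0$ such that $h_i(\xi,\omega)-H_i(\theta)$ is sub-Gaussian with parameter $\sigma_i$ whenever $\xi\sim P_\theta$ and $\theta\in U$.*

**Proposition 1** Let Assumptions 1 and 3 hold. There is an absolute constant $C_1\ge1$ such that, for even $p\ge4$, $n\ge2000\kappa J^4(Jp+\sqrt M)$ and $x\in(0,1]$,
$$\mathbb P\big\{|\tilde H_i(n,J)-H_i(\theta^c)|>\sigma_ix\big\}\le\Big(\frac{C_1}{x}\big(\sqrt{\kappa p/n}+2^{-J}\big)\Big)^p.$$

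The proof is in Appendix C.

**Theorem 3** Let Assumptions 1 and 3 hold. Run DSE-IU with $\hat H_{i,k}:=\tilde H_i(n_k,J_k)$, where
$$J_k:=\lceil\log_2(4C_1/\varepsilon_k)\rceil,\qquad n_k:=\big\lceil16C_1^2\kappa p_k/\varepsilon_k^2+2000\kappa J_k^4(J_kp_k+\sqrt M)\big\rceil.$$
Then the PCS is at least $1-\alpha$, and $\mathbb E[\tau^*]\le C\kappa\big(N+\sqrt M\ln^4(2/\Delta)\big)$.

*Proof.* Proposition 1 gives (4), and with it the PCS guarantee and the tail bound $16^{-j}$. Since $J_k^5\le C\varepsilon_k^{-2}$, we have $n_k\le C\kappa\big(N_k+\sqrt M\ln^4(2/\varepsilon_k)\big)$. This bound increases in $k$, and it grows by a factor of at most $4^j(1+j)^4$ between rounds $k^*$ and $k^*+j$. Summing as in the proof of Theorem 2 completes the argument. ∎

## 4 OPTIMALITY

Suppose that the $Q$ sources are independent copies of one source that satisfies Assumption 1 with $\rho_1=1$. Suppose also that its first-order bias
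$$B(x):=\frac{\operatorname{tr}\big(\Sigma_1(\theta_1^c)\nabla_\theta^2f_1(x;\theta_1^c)\big)}{2f_1(x;\theta_1^c)}$$
is not almost surely zero. This holds for normal (with known variance), exponential and Poisson inputs, where $B$ is a nonzero quadratic polynomial.

Let $\omega$ be standard normal. Let $\mathcal C(\Delta)$ be the class of simulators $(h_1,\dots,h_K)$ that satisfy Assumption 2 with all $\sigma_i=1$ and have $\delta_{bi}\ge2\Delta$ for all $i\neq b$. Let $T^*$ be the infimum of $\sup_{\mathcal C(\Delta)}\mathbb E[\tau^*]$ over all procedures, possibly randomized, that follow Section 2.2 and have PCS at least $1-\alpha$ on $\mathcal C(\Delta)$.

**Theorem 4** In this setting there are $c,\Delta_0>0$, depending only on the common source, such that for all $Q\ge1$, $K\ge2$, $\alpha\le1/8$ and $\Delta\le\Delta_0$,
$$c\,\Psi_Q\big(\Delta^{-2}\ln(K/\alpha)\big)\le T^*\le C\kappa\,\Psi_Q\big(\Delta^{-2}\ln(K/\alpha)\big).$$

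*Proof.* The upper bound is Theorem 2 with $\varepsilon_0=\Delta$. For the lower bound, write $N:=\Delta^{-2}\ln(K/\alpha)$. We construct a set of inputs that is likely under $P_{\theta^c}$ but is rarely visited by the simulation. We then use a standard change of measure (see Kaufmann et al. 2016).

Let $\varphi:=\operatorname{sign}B$, and let $\mathbb E_c$ denote expectation under the true input distribution. By (6) in Appendix A, and because $\mathbb P\{\hat\theta_{q,r}\notin U_q\}=O(r^{-3/2})$,
$$\mathbb E[\varphi(\xi_{ir}(q))]-\mathbb E_c[\varphi]=\mathbb E_c|B|/r+O(r^{-3/2}).$$
Hence there are $c_0>0$ and $r_0$, depending only on the source, such that the left side is at least $2c_0/r$ for $r>r_0$. Define
$$A:=\Big\{\xi:\ \sum_q\big(\varphi(\xi(q))-\mathbb E_c[\varphi]\big)\le\sqrt Q\Big\}.$$
Cantelli's inequality gives $\pi:=P_{\theta^c}(A)\ge1/2$. The variables $\xi_{ir}(1),\dots,\xi_{ir}(Q)$ are unconditionally independent, because the data streams are. Hoeffding's inequality and the bound $(z-1)_+^2\ge z^2/2-1$ for $z\ge0$ give, for $r>r_0$,
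$$\mathbb P\{\xi_{ir}\in A\}\le\exp\Big(-\tfrac12\big(2c_0\sqrt Q/r-1\big)_+^2\Big)\le2e^{-c_0^2Q/r^2}.$$

In instance 1, let $h_1=2\Delta+\omega/2$ and $h_j=\omega/2$ for $j\ge2$. For $i\ge2$, instance $i$ is the same except that $h_i=(4\Delta/\pi)\mathbf 1_A(\xi)+\omega/2$. Design $i$ is best in instance $i$, with gap at least $2\Delta$. Every centered output has $L^4$ norm at most $8\Delta+3^{1/4}/2$, so all instances lie in $\mathcal C(\Delta)$ when $\Delta\le1/24$.

Consider a valid procedure with $\mathbb E[\tau^*]\le T$ on these instances, and let $n:=\lfloor4T\rfloor$. Let $E_i$ be the event that it stops by stage $n$ and selects $i$. Markov's inequality gives $\mathbb P_i(E_i)\ge3/4-\alpha\ge1/2$. On the other hand, some $i\ge2$ has $\mathbb P_1(E_i)\le\alpha/(K-1)$. By data processing, the relative entropy of $\mathbb P_i$ with respect to $\mathbb P_1$ over the first $n$ stages is at least
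$$\tfrac12\ln\frac{K-1}{4\alpha}\ge\tfrac18\ln\frac K\alpha .$$

The data and inputs have the same law in both instances. The outputs differ only when $\xi_{ir}\in A$, and each such stage contributes $2(4\Delta/\pi)^2\le128\Delta^2$ to the relative entropy. Therefore
$$r_0+2ne^{-c_0^2Q/n^2}\ge N/1024 .$$
Choose $\Delta_0\le1/24$ small enough that $r_0\le N/2048$ for all admissible $K$, $\alpha$ and $\Delta$. Then $ne^{-c_0^2Q/n^2}\ge N/4096$, and in particular $n\ge N/4096$.

Put $\Lambda:=\ln(e+Q/N^2)$. If $n\ge\sqrt Q$, then $n\ge\sqrt{Q/\Lambda}$. Otherwise $c_0^2Q/n^2\le\ln(4096\sqrt Q/N)\le9\Lambda$, so $n\ge(c_0/3)\sqrt{Q/\Lambda}$. In both cases $T\ge n/4\ge c\Psi_Q(N)$. ∎

These instances also satisfy Assumption 3, so Theorem 3 is optimal up to logarithmic factors in this setting. The iterated logarithm that Theorem 2 pays for an unknown gap already arises without IU (Farrell 1964). Theorem 4 concerns simulation under the current estimate, and it does not apply to schemes that feed raw data into the simulator.

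Finally, Assumption 1(iii) cannot simply be dropped. Let the data be $\mathcal N(\theta^c,I_d)$, and let $\xi=(\theta+Z,\theta)$ with $Z\sim\mathcal N(0,I_d)$, so that the simulator can read $\theta$ from its input. Let $h_1\equiv\delta$, and let $h_2$ be either $0$ or $(2\delta-\bar L|\theta-\theta^c|)_+$. Both instances satisfy the assumptions of Wu and Zhou (2019), and their best designs differ.

The two instances produce identical observations until $|\hat\theta_r-\theta^c|<2\delta/\bar L$. At each stage $r\le d\bar L^2/(8\delta^2)$, this event has probability at most $\mathbb P\{\chi^2_d\le d/2\}\le e^{-d/16}$. For fixed $\bar L$, $\delta$ and $\alpha<1/2$, a union bound shows that on the order of $d\bar L^2/\delta^2$ stages are needed when $d$ is large.

## 5 CONCLUSION AND FUTURE DIRECTIONS

For smooth input families, the input dimension need only enter the running time of fixed confidence R&S additively. With $Q$ uniformly smooth sources of bounded dimension, on the order of $\Psi_Q(N)$ stages suffice, and this order is optimal in the setting of Theorem 4.

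Our results are theoretical, and we have not tested the procedures numerically. Practical use will require smaller constants. It also remains open whether the additive term $d^2$ for a single large source can be reduced, and which logarithmic factor is necessary when only outputs are observed.

## A TWO LEMMAS

In the appendices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ without a subscript refer to $L^2$ under the true input distribution. Let $\mathcal H_q$ be the space of mean-zero functions in $L^2(P_{q,\theta_q^c})$. Every $g\in L^2(P_{\theta^c})$ has an orthogonal decomposition $g=\sum_{S\subseteq\{1,\dots,Q\}}g_S$, where $g_S\in\bigotimes_{q\in S}\mathcal H_q$ and $g_\emptyset$ is the mean of $g$.

**Lemma 1** Let $p\ge2$ be even, and let $Y_q$ be independent bounded random elements of $\mathcal H_q$. Suppose that, for some $a,\beta,\gamma_q>0$,
$$\|\mathbb EY_q\|^2\le\beta\gamma_q,\qquad\|\langle\phi,Y_q\rangle\|_s\le a\sqrt s\,\|\phi\|\quad\text{for all }\phi\in\mathcal H_q\text{ and }s=2,4,\dots,p .$$
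Then, for $\lambda\ge\beta+4epa^2$ and $g\in L^2(P_{\theta^c})$,
$$\Big\|\Big\langle g,\bigotimes_q(1+Y_q)\Big\rangle\Big\|_p^2\le\prod_q(1+\gamma_q)\sum_S\lambda^{|S|}\|g_S\|^2 .$$

*Proof.* Fix $q$, $c\in\mathbb R$ and $\phi\in\mathcal H_q$. Let $Z:=\langle\phi,Y_q\rangle$, let $Z'$ be an independent copy, and put $c':=c+\mathbb EZ$. By Jensen's inequality and the symmetry of $Z-Z'$,
$$\mathbb E(c+Z)^p\le\mathbb E(c'+Z-Z')^p\le\sum_{j=0}^{p/2}\binom p{2j}(c')^{p-2j}(2a\|\phi\|)^{2j}(2j)^j .$$
We have $\binom p{2j}\le\binom{p/2}jp^j/(2j-1)!!$ and $(2j-1)!!\ge(2j/e)^j$. The sum is therefore at most $\big((c')^2+4epa^2\|\phi\|^2\big)^{p/2}$. By Cauchy–Schwarz, $(c')^2\le(1+\gamma_q)(c^2+\beta\|\phi\|^2)$. Hence
$$\|c+\langle\phi,Y_q\rangle\|_p^2\le(1+\gamma_q)(c^2+\lambda\|\phi\|^2).\tag{5}$$

We now use induction on $Q$. Let $\phi_1,\phi_2,\dots$ be an orthonormal basis of $\mathcal H_Q$, and let $\phi_0=1$. Write $g=\sum_jg^{(j)}\otimes\phi_j$ and $F_j:=\langle g^{(j)},\bigotimes_{q<Q}(1+Y_q)\rangle$. The variable to be bounded is $F=F_0+\langle\sum_{j\ge1}F_j\phi_j,Y_Q\rangle$. Applying (5) given $Y_1,\dots,Y_{Q-1}$, and then the triangle inequality in $L^{p/2}$, gives
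$$\|F\|_p^2\le(1+\gamma_Q)\Big(\|F_0\|_p^2+\lambda\sum_{j\ge1}\|F_j\|_p^2\Big).$$
The induction hypothesis for each $F_j$ and Parseval's identity finish the proof. ∎

**Estimates for one source.** Fix a source $q$, whose index we suppress, a stage $r$, and $t\ge\kappa/r$. Define
$$\ell(\theta):=\frac{f(\cdot\,;\theta)}{f(\cdot\,;\theta^c)},\qquad B(\theta):=\tfrac12\operatorname{tr}\big(\Sigma(\theta)\nabla^2\ell(\theta)\big),\qquad B:=B(\theta^c).$$
By Assumption 1(iii), all unit directional derivatives of $\ell$ of orders one to three have norm at most 1. Taylor's formula therefore holds in $L^2$ with the usual remainder bounds. Since $\langle\ell(\theta),1\rangle=1$ for all $\theta$, the first and second derivatives of $\ell$ lie in $\mathcal H_q$. The spectral decomposition and Assumption 1(ii) give
$$\|B(\theta)\|\le\kappa\rho/2,\qquad\|B(\theta)-B\|\le\kappa\rho|\theta-\theta^c|.$$

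Let $u:=\hat\theta_r-\theta^c$. Define three bounded random elements of $\mathcal H_q$ by
$$Y^{0}:=\mathbf 1_{\{|u|<1\}}\big(\ell(\hat\theta_r)-1\big),\qquad Y^{1}:=Y^0-\mathbf 1_{\{|u|<1\}}B(\hat\theta_r)/r,\qquad Y^{2}:=Y^0-B/r,$$
where the superscripts are labels. Treating $|u|<1$ and $|u|\ge1$ separately, with derivatives taken at $\theta^c$, we find
$$\|Y^0-u^\top\nabla\ell\|\le|u|^2,\qquad\big\|Y^0-u^\top\nabla\ell-\tfrac12u^\top\nabla^2\ell\,u\big\|\le\tfrac32|u|^3,\qquad\|Y^1-Y^2\|\le\rho t|u| .$$
Now $\mathbb Eu=0$, $\mathbb E[uu^\top]=\Sigma(\theta^c)/r$ and $\mathbb E|u|^2\le\rho t$. If $(3+\rho)t\le1$, then also $\mathbb E|u|^3\le8(\rho t)^{3/2}$, and so
$$\|\mathbb EY^0\|\le\rho t,\qquad\|\mathbb EY^2\|=\|\mathbb EY^0-B/r\|\le12(\rho t)^{3/2},\qquad\|\mathbb EY^1\|\le13(\rho t)^{3/2}.\tag{6}$$
Next, $\langle\phi,u^\top\nabla\ell\rangle=v^\top u$ for a fixed $v$ with $|v|\le\|\phi\|$. Moreover, $Y^1$ and $Y^2$ are within $\rho t/2$ of $Y^0$. Hence, for $Y\in\{Y^0,Y^1,Y^2\}$, $s\ge2$ and $(2s+\rho)t\le1$,
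$$\|\langle\phi,Y\rangle\|_s\le\big(\sqrt{st}+(2s+\rho)t+\rho t/2\big)\|\phi\|.\tag{7}$$

**Combining the sources.** Fix a design and suppress its index. Put $\mu:=H(\theta^c)$ and $g(\xi):=\mathbb E_\omega[h(\xi,\omega)]-\mu$. Under Assumption 2 or 3, $g_\emptyset=0$ and $\|g\|\le\sigma$. Define the polynomial
$$\Phi(z):=\mu+\Big\langle g,\bigotimes_q(1+zB_q)\Big\rangle .$$

**Lemma 2** Let Assumption 1 and either Assumption 2 or 3 hold. Let $p\ge4$ be even, let $t>0$, put $\Gamma:=e^{Mt^2}$, and suppose that $200pt\Gamma\le1$. For any stage $r\ge\kappa/t$, with $G_r:=\{\hat\theta_r\in U\}$:

(a) $\big\|\mathbf 1_{G_r}\mathbb E[W_r(X_r-\mu)\mid\mathcal D]\big\|_p\le9\sigma\sqrt{pt}\,\Gamma^5$;

(b) $\big\|\mathbf 1_{G_r}(H(\hat\theta_r)-\mu)\big\|_p\le\sigma\Gamma^5$;

(c) $\big\|\mathbf 1_{G_r}(H(\hat\theta_r)-\Phi(1/r))\big\|_p\le13\sigma\sqrt{pt}\,\Gamma^6$;

(d) $\mathbb P\{\hat\theta_{r'}\notin U\text{ for some }r'\ge r\}\le(8\sqrt{pt}\,\Gamma^2)^p$.

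*Proof.* Since $\rho_q^2t\le\sqrt M\,t\le\Gamma$, we have $\rho_qt\le\sqrt{t\Gamma}$. Consequently
$$(4p+\rho_q)t\le2\sqrt{pt\Gamma}\le1/2 .\tag{8}$$
For $2\le s\le p$, the factor in (7) is at most $\frac32\sqrt{st}+\frac32\sqrt{t\Gamma}\le2.6\sqrt{st\Gamma}$. We apply Lemma 1 with $a:=2.6\sqrt{t\Gamma}$ and $\gamma_q:=9\rho_q^4t^2$. Then $4epa^2\le74pt\Gamma$ and $\prod_q(1+\gamma_q)\le\Gamma^9$.

(a) On $G_r$, the conditional expectation equals $\langle g,\bigotimes_q(1+Y_q^1)\rangle$, by (2). By (6), we may take $\beta=19t$ and $\lambda=81pt\Gamma\le1/2$. Since $g_\emptyset=0$, the squared norm is at most $\Gamma^9\lambda\sigma^2$.

(b) On $G_r$, $H(\hat\theta_r)-\mu=\langle g,\bigotimes_q(1+Y_q^0)\rangle$. By (6), we may take $\beta=1/9$ and $\lambda=1$.

(c) Define $T_q(c+\phi):=c+\langle\phi,B_q\rangle/r+\phi$ for $c\in\mathbb R$ and $\phi\in\mathcal H_q$. Let $g':=(\bigotimes_qT_q)g$. Then
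$$\Big\langle g,\bigotimes_q(1+Y^0_q)\Big\rangle=\Big\langle g',\bigotimes_q(1+Y_q^2)\Big\rangle,\qquad g'_\emptyset=\Phi(1/r)-\mu .$$
Apply Lemma 1 to $g'-g'_\emptyset$ with $\beta$ and $\lambda$ as in (a). Since $\lambda\le1/2$, the squared norm in (c) is at most $2\lambda\Gamma^9\sum_S2^{-|S|}\|g'_S\|^2$.

This sum is the squared norm of the image of $g$ under the tensor product of the maps
$$c+\phi\mapsto c+\langle\phi,B_q\rangle/r+\phi/\sqrt2 .$$
By Cauchy–Schwarz, the $q$th map has squared operator norm at most $1+\rho_q^2t^2/2$. The sum is thus at most $\Gamma\sigma^2$, which gives (c).

(d) The sample means of each source form a reverse martingale. By Doob's inequality with exponent $4p$, Assumption 1(i) and (8), the probability is at most
$$\sum_q\big((4p+\rho_q)t\big)^{2p}\le Q(4pt\Gamma)^p=(4\sqrt{pt}\,\Gamma)^p\,Q(pt)^{p/2}.$$
Finally, $Q(pt)^{p/2}\le p^2Mt^2\le(2\Gamma)^p$. ∎

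## B PROOF OF THEOREM 1

Put $t:=2\kappa/n$ and $\Gamma:=e^{Mt^2}$, so that $e_n(p)=100\sqrt{2pt}\,\Gamma^6$. We may assume $e_n(p)<x$. Lemma 2 then applies to all $r\ge n/2$. Let $G:=\bigcap_{r\ge n/2}G_r$.

On $G$, and given $\mathcal D$, the factors $1-w_q$ in (2) are independent. They satisfy $\mathbb Ew_q=0$ and $\|w_q\|_4\le\rho_qt/2$. Expanding the fourth power and using $\rho_qt\le1/2$ gives $\mathbb E(1-w_q)^4\le1+2\rho_q^2t^2$. Thus, on $G$,
$$\mathbb E[W_r\mid\mathcal D]=1,\qquad\mathbb E[W_r^4\mid\mathcal D]^{1/4}\le\Gamma .$$
By Cauchy–Schwarz and Assumption 2, also on $G$,
$$\mathbb E[W_r^2(X_r-\mu)^2\mid\mathcal D]\le\Gamma^2\big(\sigma+|H(\hat\theta_r)-\mu|\big)^2 .$$

Let $L:=n/(4p)$ be the block length, and note that $1/L\le2pt$. Call block $j$ *bad* if
$$\Big|\frac1L\sum_{r\in I_j}W_r(X_r-\mu)\Big|>\frac{\sigma x}2\qquad\text{or}\qquad\frac1L\sum_{r\in I_j}W_r<\frac12 .$$
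If a block is not bad, its ratio in (3) is within $\sigma x$ of $\mu$.

Let $\pi_j:=\mathbf 1_G\,\mathbb P\{\text{block }j\text{ is bad}\mid\mathcal D\}$. Markov's inequality and the conditional independence of the replications give
$$\pi_j\le\frac{2\cdot\mathbf 1_G}{\sigma xL}\left(\sum_{r\in I_j}\big|\mathbb E[W_r(X_r-\mu)\mid\mathcal D]\big|+\Gamma\Big(\sum_{r\in I_j}\big(\sigma+|H(\hat\theta_r)-\mu|\big)^2\Big)^{1/2}\right)+\frac{2\Gamma}{\sqrt L}.$$
By Minkowski's inequality, Lemma 2(a) and (b), and $x\le1$,
$$\|\pi_j\|_p\le\frac2x\big(9+2\sqrt2+\sqrt2\big)\sqrt{pt}\,\Gamma^6\le\frac{27}x\sqrt{pt}\,\Gamma^6 .$$

If the median misses $\mu$ by more than $\sigma x$, then at least $p$ blocks are bad. The blocks are independent given $\mathcal D$. A union bound, Hölder's inequality and Lemma 2(d) therefore bound the probability of a miss by
$$\mathbb P(G^c)+\sum_{\substack{S\subseteq\{1,\dots,2p\}\\|S|=p}}\mathbb E\prod_{j\in S}\pi_j\ \le\ (8\sqrt{pt}\,\Gamma^2)^p+4^p\Big(\frac{27}x\sqrt{pt}\,\Gamma^6\Big)^p\ \le\ \Big(\frac{116}x\sqrt{pt}\,\Gamma^6\Big)^p .$$
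This is at most $(e_n(p)/x)^p$. ∎

## C PROOF OF PROPOSITION 1

The $c_j$ are the Lagrange weights for extrapolating to 0 from the nodes $1^4,\dots,J^4$. Hence $\sum_jc_j=1$, and $\sum_jc_jj^{4l}=0$ for $1\le l<J$. Moreover,
$$|c_j|=\prod_{l\ne j}\frac{l^2}{|l^2-j^2|}\ \prod_{l\ne j}\frac{l^2}{l^2+j^2}\le\frac{2(J!)^2}{(J-j)!\,(J+j)!}\,2^{-(j-1)}\le2^{2-j}.\tag{9}$$

Put $y_j:=n/j^4$ and $t_j:=2\kappa/y_j$. Then $t_j\le10^{-3}/(Jp+\sqrt M)$, so the corresponding $\Gamma$ is at most $1.01$. Let $G:=\bigcap_{r\ge m_J/2}G_r$. Lemma 2(d), with $t=t_J$ and $Jp$ in place of $p$, gives $\mathbb P(G^c)\le2^{-Jp}$.

On $G$, the variables $X_r-H(\hat\theta_r)$ are conditionally independent, centered and sub-Gaussian with parameter $\sigma$. Together with Lemma 2(c) for $t=t_j$, this gives
$$\Big\|\mathbf 1_G\Big(\bar X_{m_j}-\frac2{m_j}\sum_{m_j/2<r\le m_j}\Phi(1/r)\Big)\Big\|_p\le C\sigma\sqrt{\kappa p/y_j}.\tag{10}$$

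By Cauchy–Schwarz, for $l\ge1$ the coefficient of $z^l$ in $\Phi$ is at most
$$\sigma\Big(\sum_q\|B_q\|^2\Big)^{l/2}\le\sigma(\kappa\sqrt M/2)^l$$
in absolute value. It follows that $|\Phi'|\le2\sigma\kappa\sqrt M\le\sigma y_j$ on $[0,2/y_j]$.

Define $\bar\Phi(z):=2\int_{1/2}^1\Phi(z/w)\,dw$. The average of $\Phi(1/r)$ in (10) equals $2\int_{1/2}^1\Phi(1/\lceil wm_j\rceil)\,dw$, and $0\le\lceil wm_j\rceil-wy_j\le3$. This average is therefore within $12\sigma/y_j$ of $\bar\Phi(1/y_j)$. Combining this with (9) and (10),
$$\Big\|\mathbf 1_G\Big(\tilde H(n,J)-\sum_jc_j\bar\Phi(j^4/n)\Big)\Big\|_p\le C\sigma\sqrt{\kappa p/n}\sum_{j\ge1}2^{2-j}j^2\le C\sigma\sqrt{\kappa p/n}.$$

The polynomial $\bar\Phi$ has constant term $\mu$, and its $l$th coefficient is at most $\sigma(\kappa\sqrt M)^l$ in absolute value. Extrapolation cancels the terms of degrees $1,\dots,J-1$, so
$$\Big|\sum_jc_j\bar\Phi(j^4/n)-\mu\Big|\le4\sigma\sum_{l\ge J}\big(\kappa\sqrt MJ^4/n\big)^l\le8\sigma2^{-J}.$$
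Thus $\|\mathbf 1_G(\tilde H(n,J)-\mu)\|_p\le C\sigma(\sqrt{\kappa p/n}+2^{-J})$. Markov's inequality and $\mathbb P(G^c)\le(2^{-J}/x)^p$ complete the proof. ∎
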